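\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathscr C}
\newcommand{\hC}{\hat{\mathscr C}}
\newcommand{\cK}{\mathscr K}
\newcommand{\cP}{\mathscr P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\hT}{\hat{\mathscr T}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\Large\textsc{Detecting changes in Hilbert space data based on many principal components: noise alignment and sharp thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

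\begin{document}
\maketitle

\begin{abstract}
We determine how many eigenfunctions of an estimated long run covariance operator may enter the CUSUM test for a change in the mean of a Hilbert space valued time series. Let $n$ be the sample size, $h$ the bandwidth and $d$ the growing number of components. For Gaussian linear processes the test keeps its level if $d=o((n/h)^{1/2})$, with no separation of eigenvalues. For kernels such as Bartlett's and Parzen's, \emph{repeated} eigenvalues make this bound sharp. If the eigenvalues decay regularly like $j^{-a}$, $a\neq2$, the threshold is $(n/h)^{2/3}$ instead, and we find the limiting size there in closed form. Beyond it the size tends to one for curves rougher than Brownian motion and to zero for smoother curves.

The excess rejections arise because the components \emph{align} with the partial sums of the noise just as they align with a change. A single data-driven factor removes the distortion. The corrected test has the usual critical values up to $d=(n/h)^{1-\epsilon}$, again without separation. The results extend to a class of non-Gaussian processes when $d$ is of smaller order than $h$.
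\end{abstract}

\section{Introduction}
A standard way to test for a change in the mean of functional data is to project on $d$ empirical principal components and to apply a multivariate CUSUM procedure, see \citet{berkes} and \citet{hk}. Under serial dependence one uses the eigenfunctions of a lag-window estimate of the long run covariance operator, as in \citet{hkr}. \citet{torg} made two points about this test for fixed $d$. Building on \citet{reimherr}, he showed that the leading eigenvalues may be repeated as long as $\lambda_d>\lambda_{d+1}$, and he attributed the usual separation assumption to the method of proof. He also studied how the leading component aligns with the direction of a change, and how to reinforce this.

In practice $d$ is increased with the sample size, and a theory for fixed $d$ does not say how far one may go. We answer this question, and the answer links the two points. The mechanism that aligns the components with a change also acts under the null hypothesis, where it aligns them with the noise. It is much stronger when eigenvalues are repeated. With $N=n/h$, separation is unnecessary for $d=o(N^{1/2})$. Between $N^{1/2}$ and $N^{2/3}$ it can decide whether the size tends to the nominal level or to one. We then correct the statistic so that it is valid for $d$ almost as large as $N$.

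The closest result with growing $d$ is due to \citet{fremdt}. They treat independent curves under sufficient conditions on the eigenvalue spacings. Fully functional and regularized tests avoid the spectral cutoff, see \citet{ars}, \citet{krw} and \citet{zhao}. We are not aware of a sharp result for the projection test based on the long run covariance. Arguments that estimate each eigenvector cannot give one. They are unavailable for repeated eigenvalues, and for polynomial decay they stop near the square root of the sample size (cf.\ \citealp{jw}).

Our tools come from random matrix theory. We use resolvents and Gaussian integration by parts in the manner of \citet{he}, together with the principle that Gaussian noise spreads out an arbitrary spectrum \citep{aizenman}. That studentization must be recentered in growing dimension is known for Hotelling's statistic \citep{bs}, and the two kernel constants below occur in the fixed-dimensional expansions of \citet{sun}. Neither setting involves the \emph{selection} of a subspace, which is the main issue here.

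Section~\ref{sec:model} describes the model and Section~\ref{sec:pc} the principal components. The thresholds are stated in Section~\ref{sec:asymp}. Section~\ref{sec:aligned} explains them and introduces the correction, and Section~\ref{sec:ext} treats non-Gaussian noise. Section~\ref{sec:proofs} contains the proofs.

\section{Model and testing problem}\label{sec:model}
Let $H$ be a real separable Hilbert space of infinite dimension. We write $\|\cdot\|$ for its norm and for the operator norm, $\|\cdot\|_\cS$ for the Hilbert--Schmidt norm, $\|\cdot\|_1$ for the trace norm and $|\cdot|$ for the Euclidean norm. We observe
\[
\eta_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $g:[0,1]\to H$ is piecewise Lipschitz continuous. We test
\[
H_0:\ g\text{ is constant}\qquad\text{against}\qquad H_A:\ g\text{ is not almost everywhere constant}.
\]
Thus changes may occur at several times and in several directions.

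\begin{assumption}\label{ass:noise}
The noise is the linear process
\[
\varepsilon_i=\sum_{k\in\mathbb Z}\cC^{1/2}\Psi_k\xi_{i-k},\qquad \sum_k(1+|k|)\|\Psi_k\|<\infty,\qquad \sum_k\Psi_k=I .
\]
Here $\cC$ is a positive, injective trace class operator. The $\xi_i$ are white noises, i.e.\ their coordinates $\xi_{ij}$ in an orthonormal basis of $H$ are i.i.d.\ standard normal.
\end{assumption}

The series converges in $H$ because $\cC^{1/2}$ is Hilbert--Schmidt. The lag $k$ covariance is $\cC^{1/2}\Gamma_k\cC^{1/2}$ with $\Gamma_k=\sum_l\Psi_{k+l}\Psi_l^*$. Since $\sum_k\Gamma_k=I$, the long run covariance operator is $\cC$. The operators need not commute. The assumption covers, for example, a functional autoregression with operator $\Theta$ and injective innovation covariance $\Sigma$ whenever $\Sigma^{-1/2}\Theta\Sigma^{1/2}$ is bounded with spectral radius less than one.

\section{Generalized principal components}\label{sec:pc}
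Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $\cC$. We estimate $\cC$ by
\[
\hC=\frac1n\sum_{i,j=1}^n\cK\Big(\frac{i-j}h\Big)(\eta_i-\bar\eta_n)\otimes(\eta_j-\bar\eta_n),\qquad h\in\mathbb N .
\]
The kernel $\cK$ is symmetric, has bounded variation, vanishes outside $[-1,1]$ and satisfies $|\cK(x)-1|\le c|x|$. We put
\[
k_1=\int\cK(x)\,dx,\qquad k_2=\int\cK^2(x)\,dx,\qquad N=n/h .
\]
Every continuous kernel with values in $[0,1]$ has $k_1>k_2$. This includes the Bartlett, Parzen and trapezoidal kernels. The \emph{generalized} principal components are orthonormal eigenvectors $\hat v_1,\dots,\hat v_d$ belonging to the $d$ largest eigenvalues $\hl_1\ge\dots\ge\hl_d$ of $\hC$.

\begin{assumption}\label{ass:growth}
For some $\gamma,c>0$ the sequences $h=h_n$ and $d=d_n$ satisfy
\[
h\ge n^\gamma,\qquad n^\gamma\le d\le n^{-\gamma}N,\qquad \sum_{j>d}\lambda_j\le c\,d\lambda_d .
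\]
\end{assumption}

The last condition does not involve spacings. It holds whenever $\lambda_j\asymp j^{-a}$ with $a>1$, or $\lambda_j\asymp e^{-aj}$ with $a>0$, whatever the ties. Both assumptions are in force from now on, and all limits are taken as $n\to\infty$.

\section{Asymptotic behavior of the CUSUM statistic}\label{sec:asymp}
With $S_k=n^{-1/2}\sum_{i\le k}(\eta_i-\bar\eta_n)$, the statistic is
\[
\hT=\max_{1\le k<n}\|S_k\|_{(d)},\qquad \|x\|_{(d)}^2=\sum_{j=1}^d\langle x,\hat v_j\rangle^2/|\hl_j| .
\]
Statistics with a vanishing denominator are set to $\infty$. The test rejects if $\hT>c_{d,\alpha}$, the $(1-\alpha)$-quantile of $\sup_t(\sum_{j\le d}\mathscr B_j^2(t))^{1/2}$ for independent Brownian bridges $\mathscr B_j$. As $d\to\infty$,
\begin{equation}\label{eq:crit}
c_{d,\alpha}^2=d/4+(z_{1-\alpha}+o(1))(d/8)^{1/2},\qquad z_{1-\alpha}=\Phi^{-1}(1-\alpha),
\end{equation}
where $\Phi$ is the standard normal distribution function, see \citet{ahhr}. We denote the size of the test by $\alpha_n=P_{H_0}(\hT>c_{d,\alpha})$.

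In this section we also assume that the ordinary smoothing bias of $\hC$ is negligible:
\begin{equation}\label{eq:bias}
\tau:=\sum_k|1-\cK(k/h)|\,\|\Gamma_k\|=o(d^{-1/2}).
\end{equation}
This always holds for independent noise. It also holds for flat-top kernels if the dependence decays geometrically, and for all our kernels if $d=o(h^2)$.

\begin{theorem}\label{thm:ties}
Assume \eqref{eq:bias}.
\begin{enumerate}
\item[(i)] If $d=o(N^{1/2})$, then $\alpha_n\to\alpha$.
\item[(ii)] Let $k_1>k_2$ and suppose that, for some $c_0>0$, $\lambda_j=\lambda_d$ whenever $|j-d|\le c_0d$. Then $\alpha_n\to\alpha$ if and only if $d=o(N^{1/2})$. If $d/N^{1/2}\to\infty$, then $\alpha_n\to1$.
\end{enumerate}
\end{theorem}

For regularly spaced eigenvalues the threshold is higher, and the transition can be computed.

\begin{theorem}\label{thm:regular}
Assume \eqref{eq:bias} and $\lambda_j=cj^{-a}(1+O(j^{-1/2}))$ for some $c>0$ and $a>1$. Put
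\[
\vartheta=(k_1-k_2)\,\frac\pi a\cot\frac\pi a .
\]
If $d^{3/2}/N\to y\in[0,\infty]$, with $\vartheta\ne0$ in case $y=\infty$, then
\[
\alpha_n\longrightarrow1-\Phi\big(z_{1-\alpha}+\vartheta y/\sqrt2\big).
\]
In particular, for $\vartheta\neq0$ we have $\alpha_n\to\alpha$ if and only if $d=o(N^{2/3})$.
\end{theorem}

\begin{remark}
Let $k_1>k_2$. Beyond $N^{2/3}$ the size tends to one for $a<2$ and to zero for $a>2$. The leading term vanishes at $a=2$, the case of Brownian motion and the Brownian bridge. Simulations based on these processes are therefore poorly suited to reveal the effect.

To see the role of ties, compare $\lambda_j=j^{-2}$ with $\lambda_j=4^{-\lfloor\log_2j\rfloor}$. The two spectra agree within a factor of four. Let $d$ run through numbers of the form $3\cdot2^s$ with $N^{1/2}\ll d\ll N^{2/3}$. Then $\alpha_n\to\alpha$ for the first spectrum and $\alpha_n\to1$ for the second.
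\end{remark}

\section{Noise-aligned principal components}\label{sec:aligned}
The following heuristic describes what the proofs make precise. The estimate $\hC$ is a weighted average over frequencies, with typical weight $k_2/N$. The normalized CUSUM vector lives at the lowest frequencies and enters with weight $k_1/N$. The extra weight turns the leading eigenspace towards this vector, which increases the statistic. It also raises the estimated variance in that direction, which decreases the statistic. The net shift of $4\hT^2$ is roughly
\[
\frac{k_1-k_2}N\Big(2\sum_{i\le d<j}\frac{\hl_j}{\hl_i-\hl_j}-d^2\Big).
\]
This has order $d^2/N$ for a regular spectrum. Repeated eigenvalues are split only by the relative estimation error $(d/N)^{1/2}$, and then the order is $d^{3/2}/N^{1/2}$. The thresholds are reached when the shift matches the standard deviation $(2d)^{1/2}$.

The shift is the same for all slowly varying contrasts of the data, so it can be estimated from them. Choose $L\to\infty$ with $L=O(\log n)$, let $\ell=\lfloor n/(2L)\rfloor$, and let $B_1,\dots,B_{2L}$ be the sums of the $\eta_i$ over consecutive blocks of length $\ell$. Define
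\[
\hat\kappa^2=\min\Big\{2,\ \frac1{2\ell Ld}\sum_{l=1}^L\|B_{2l}-B_{2l-1}\|_{(d)}^2\Big\}.
\]
The next result covers the whole range of Assumption~\ref{ass:growth}. It requires neither \eqref{eq:bias} nor any further condition on the spectrum.

\begin{theorem}\label{thm:corrected}
Under $H_0$,
\[
\frac{\hT^2/\hat\kappa^2-d/4}{(d/8)^{1/2}}\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1),\qquad\text{and hence}\qquad P(\hT/\hat\kappa>c_{d,\alpha})\to\alpha .
\]
\end{theorem}

The correction preserves the consistency that comes from alignment with a true change.

\begin{proposition}\label{prop:power}
If $k_1>0$, then $P(\hT/\hat\kappa>c_{d,\alpha})\to1$ under $H_A$.
\end{proposition}

\section{Extension to non-Gaussian noise}\label{sec:ext}
The estimate $\hC$ depends on the data through local sums of about $h$ terms. This allows a Gaussian approximation.

\begin{theorem}\label{thm:nongauss}
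In Assumption~\ref{ass:noise} let the $\xi_{ij}$ be i.i.d.\ with mean zero, variance one and $Ee^{t|\xi_{11}|}<\infty$ for some $t>0$. If $\cK$ is Lipschitz continuous on $\mathbb R$ and $d\le n^{-\gamma}h$, then Theorems~\ref{thm:ties}, \ref{thm:regular} and~\ref{thm:corrected} remain true.
\end{theorem}

For $h\asymp n^b$ this range contains the threshold $N^{1/2}$ if $b>1/3$ and the threshold $N^{2/3}$ if $b>2/5$.

\section*{Conclusion}
Whether eigenvalue separation matters for the CUSUM test depends on the number of components. It is irrelevant below $(n/h)^{1/2}$ and can be decisive above. After division by $\hat\kappa$ it is irrelevant almost up to $n/h$. We have not located the threshold of the uncorrected test in the exceptional cases $a=2$ and $k_1=k_2$; the truncated kernel is an example of the latter. Nonlinear time series are not covered.

\section{Proofs}\label{sec:proofs}
Except in the proof of Proposition~\ref{prop:power}, we work under $H_0$ and use scale invariance to set $\lambda_d=1$. The letter $c$ denotes positive constants. We write $X\prec Y$, or $X=O_\prec(Y)$, if $P(|X|>n^\epsilon Y)=O(n^{-p})$ for all $\epsilon,p>0$. Such bounds are uniform in the parameters involved and survive maxima over polynomially many of them. Bounds in a spectral parameter $z$ hold simultaneously for all $z$, by a net argument, since all Lipschitz constants are polynomial in $n$. Put $\delta=\gamma/20$ and
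\[
\sigma=(d/N)^{1/2}\le n^{-\gamma/2},\qquad \phi_0=n^{-\delta}N^{-1/2},\qquad \omega=n^{-\delta}d^{1/2}=\phi_0d/\sigma\ge1 .
\]
Errors of order $O_\prec(\omega)$ will be negligible.

Let $D=(\cC+I)^{1/2}$ and $J=\cC D^{-2}$, so that $\|J\|\le1$ and $\tr J\le cd$. Let $Z:\mathbb R^n\to H$ have columns $\zeta_i=D^{-1}\varepsilon_i$. We use matrix notation, with $x^\top y$ the bilinear extension of the inner product to complex vectors. If $\mathbf K=(\cK((i-j)/h))_{i,j\le n}$ and $\Pi$ is the centering projection, then
\[
Q:=D^{-1}\hC D^{-1}=ZAZ^\top,\qquad A=\Pi\mathbf K\Pi/n .
\]
The quantities $\|A\|$, $\|A\|_\cS^2$ and $\|A-\mathbf K/n\|_1$ are all at most $c/N$. Moreover $\|A\|_1\le c\log n$, since the symbol of $\mathbf K$ at frequency $u$ is bounded by $c\min(h,1/|u|)$. For an $n\times n$ matrix $T$,
\begin{equation}\label{eq:mean}
E\,ZTZ^\top=J^{1/2}\Big(\sum_kt_k(T)\Gamma_k\Big)J^{1/2},\qquad t_k(T)=\sum_iT_{i+k,i}.
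\end{equation}
As $t_k(A)=\cK(k/h)+O(1/N)$, we get
\begin{equation}\label{eq:EQ}
EQ=J^{1/2}(I+\mathscr E)J^{1/2},\qquad \|\mathscr E\|\le\tau+c/N,\qquad \tau\le c/h .
\end{equation}
We write $W_T=ZTZ^\top-E\,ZTZ^\top$ and $W=W_A$.

\begin{lemma}\label{lem:conc}
If $\|T\|\le c/N$ and $\|T\|_\cS^2\le c/N$, then
\[
\|ZT\|\prec N^{-1/2},\qquad \|ZT\|_\cS+\|W_T\|+|\tr W_T|\prec\sigma .
\]
Furthermore, $\|Q\|_1\prec d$ and $P(\|W\|\le c\sigma)\to1$ for some $c$.
\end{lemma}

\begin{proof}
The covariance of $Z$ is at most $c\,I_n\otimes J$. So Gaussian comparison and Chevet's inequality \citep[Chapter~3]{lt} give, for deterministic $U$ and in every $L^p$,
\[
\|ZU\|=O(d^{1/2}\|U\|+\|U\|_\cS),\qquad \|ZU\|_\cS=O(d^{1/2}\|U\|_\cS).
\]
This proves the bounds on $ZT$. Let $Z'$ be an independent copy of $Z$. Jensen's inequality and a rotation of $(Z,Z')$ by $\pi/4$ bound the moments of any seminorm of $W_T$ by those of $2ZTZ'^\top$. Condition on $Z'$ and take $U=TZ'^\top$. This gives $\|W_T\|=O(\sigma)$ in $L^p$, and also $\tr W_T=O(\sigma)$, because $\tr(ZU)$ has variance at most $c\|U\|_\cS^2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|W\|\le cE\|ZA\|^2\le c/N=o(\sigma^2)$. Finally, diagonalizing $A$ shows that $\|Q\|_1=O(d\|A\|_1)$ in $L^p$.
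\end{proof}

In particular $\|Q-J\|\prec n^{-\gamma/2}$, and we may work on the event $\|Q-J\|\le1/10$. There
\begin{equation}\label{eq:order}
(1-\|Q-J\|)(\cC+I)\le\hC+I\le(1+\|Q-J\|)(\cC+I).
\end{equation}
Complete $\hat v_1,\dots,\hat v_d$ to an eigenbasis of $\hC$, with the positive eigenvalues first and in decreasing order, and put $\mu_j=\langle\cC\hat v_j,\hat v_j\rangle$. By \eqref{eq:order}, all $\hl_j\ge-1/10$, we have $\hl_d-1\prec n^{-\gamma/2}$, and
\begin{equation}\label{eq:mu}
\sum_j\frac{\mu_j}{1+\hl_j}\le cd,\qquad \sum_j\frac{|\hl_j|}{1+\hl_j}\asymp\|Q\|_1\prec d,\qquad \mu_j\asymp\hl_j\ \text{ if }\hl_j\ge1/2 .
\end{equation}
From now on $z$ is complex with $1/2\le|z|\le2$ and $\phi:=|\arg z|\in[\phi_0,\pi]$. Define
\[
G=D(\hC-z)^{-1}D=(Q-zD^{-2})^{-1},
\]
\[
m=\tr(GJ)=\sum_j\frac{\mu_j}{\hl_j-z},\qquad M=d+\sum_j\frac{|\hl_j|}{|\hl_j-z|}.
\]

\begin{lemma}\label{lem:res}
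(a) We have $\|G\|\le c/\phi$ and $\|G+z^{-1}I\|_1\le cM$. Consequently, for $\|B\|\le1$ and $T$ as in Lemma~\ref{lem:conc},
\begin{gather*}
\|J^{1/2}BGJ^{1/2}\|_1\le cM,\qquad \|GJ^{1/2}\|_\cS^2\le cM/\phi,\\
\|GZA\|_\cS^2\prec M/(N\phi),\qquad \tr(GW_T)\prec\sigma M .
\end{gather*}
(b) Let $\nu$ be a random positive measure on $[-1/10,\infty)$ with $\int(1+\lambda)^{-1}d\nu\prec d$. Let $\Lambda\ge d$ and $\phi_0\le\phi_*\le1$. Suppose that $\int(\lambda-z)^{-1}d\nu\prec\Lambda$ for $\phi=\phi_*$ and $|z|$ in a fixed interval. Then its subintervals of length $\phi_*$ have mass $O_\prec(\Lambda\phi_*)$, and
\[
\int|\lambda-z|^{-1}d\nu\prec\Lambda(1+\phi_*/\phi)
\]
for $|z|$ in any fixed compact subset of its interior.
\end{lemma}

\begin{proof}
(a) The operator $U=(\hC+I)^{-1/2}D$ is bounded by \eqref{eq:order}, and $U^\top U=(I+Q-J)^{-1}$. The first two bounds follow from \eqref{eq:mu} and
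\[
G=U^\top\frac{\hC+I}{\hC-z}\,U,\qquad G+z^{-1}I=\frac{1+z}z\,U^\top\frac{\hC}{\hC-z}\,U+\frac{I-U^\top U}z .
\]
For the others write $G=(G+z^{-1}I)-z^{-1}I$ and use $\|\cdot\|_\cS^2\le\|\cdot\|\,\|\cdot\|_1$ and Lemma~\ref{lem:conc}.

(b) If $|\lambda-\rho|\le\phi_*$, then $\operatorname{Im}(\lambda-\rho e^{i\phi_*})^{-1}\ge c/\phi_*$. This bounds the masses. Summation over subintervals costs a factor $\log n$, and points at a fixed distance from $|z|$ contribute $O_\prec(d)$.
\end{proof}

The next identity takes the place of eigenvector perturbation theory.

\begin{lemma}\label{lem:ibp}
Let the operator $B$ and the number $\Lambda$ be deterministic, with $\|B\|\le1$ and $M(z)\prec\Lambda$. Then
\[
\tr(BGW)=-\frac{k_2}N\,m\tr(BGJ)+O_\prec\Big(\frac{n^{-\gamma/2}\Lambda^2}N+\frac\Lambda{N\phi}+1\Big).
\]
\end{lemma}

\begin{proof}
Let $y_j$ be the columns of $ZA$, and consider the vector field $u_j=BGy_j$ on $H^n$. Then $\sum_j\zeta_j^\top u_j=\tr(BGQ)$, and the derivative of $u_j$ with respect to $\zeta_i$ is
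\[
\partial_iu_j=A_{ij}BG-(y_i^\top Gy_j)BG-BGy_iy_j^\top G .
\]
With $R_k=J^{1/2}\Gamma_kJ^{1/2}$, the Gaussian divergence $\sum_j\zeta_j^\top u_j-\sum_{i,j}\tr(\partial_iu_j\,R_{i-j})$ equals
\begin{equation}\label{eq:div}
\tr(BGW)+\sum_k\tr(BGR_k)\sum_jy_{j+k}^\top Gy_j+\sum_k\sum_jy_j^\top GR_kBGy_{j+k}.
\end{equation}
Let $\boldsymbol\Sigma\le c\,I_n\otimes J$ be the covariance of $Z$. Meyer's inequality \citep[Proposition~1.5.4]{nualart} bounds the $L^p$ norm of the divergence by $c_p$ times that of $\|\boldsymbol\Sigma^{1/2}u\|+\|\boldsymbol\Sigma^{1/2}(\partial u)\boldsymbol\Sigma^{1/2}\|_\cS$. By Lemmas~\ref{lem:conc} and~\ref{lem:res}, this quantity is at most a constant times
\[
\|GZA\|_\cS+\big(\|A\|_\cS+\|ZA\|\,\|GZA\|_\cS\big)\|GJ^{1/2}\|_\cS+\|GZA\|_\cS^2\prec1+\frac\Lambda{N\phi}.
\]
To apply the inequality, first multiply $u$ by a Lipschitz function of $\|Q-J\|$ that equals one below $1/20$ and zero above $1/10$. The above norms then have polynomially bounded moments, and nothing changes outside an event of probability $O(n^{-p})$ for every $p$. Hence \eqref{eq:div} is $O_\prec(1+\Lambda/(N\phi))$.

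The last term of \eqref{eq:div} is at most $c\|GZA\|_\cS^2\prec\Lambda/(N\phi)$. In the middle term,
\[
N\sum_jy_{j+k}^\top Gy_j=\tr(GZT_kZ^\top),\qquad (T_k)_{ab}=N\sum_jA_{aj}A_{j+k,b}.
\]
Lemma~\ref{lem:conc} applies to $T_k$. Replacing $A$ by $\mathbf K/n$ changes $t_l(T_k)$ by $O(1/N)$. Since $\cK$ has bounded variation, a Riemann sum then gives
\[
t_l(T_k)=k_2+O\big((1+|k|+|l|)/h+1/N\big).
\]
By \eqref{eq:mean} and Lemma~\ref{lem:res},
\[
\tr(GZT_kZ^\top)=k_2m+O_\prec\big((1+|k|)n^{-\gamma/2}\Lambda\big).
\]
Now use $|\tr(BGR_k)|\le c\|\Gamma_k\|M$ and $\sum_kR_k=J$.
\end{proof}

Our first application shows that the eigenvalues of $\hC$ spread over a range of order $\sigma$, however concentrated those of $\cC$ may be.

\begin{lemma}\label{lem:spread}
For $2/3\le|z|\le3/2$ we have $M\prec\Lambda_0(\phi):=d/\max(\phi,\sigma)$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $M\prec d/\phi$. Suppose that $M\prec n^\beta d/\sigma$ for some $\beta\ge0$, all $\phi\ge\phi_0$ and $|z|$ in some interval. Apply Lemma~\ref{lem:ibp} with $B=I$ and $\Lambda=n^\beta d/\sigma$. Since $\tr(GW)\prec\sigma\Lambda$ and $N\sigma=d/\sigma\ge1/\phi_0\ge N^{1/2}$, we obtain
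\[
|m|^2\prec\Lambda d/\sigma+n^{-\gamma/2}\Lambda^2 .
\]
By Lemma~\ref{lem:res}(b) and \eqref{eq:mu}, the hypothesis then holds on any slightly smaller interval with $\beta$ replaced by $\max(\beta/2,\beta-\gamma/4)$. Starting from $[1/2,2]$ and $\Lambda=d/\phi_0$, finitely many steps make $\beta$ arbitrarily small.
\end{proof}

We now express the spectral cutoff through the resolvent. Put $\rho=\hl_d$, $z_0=\rho e^{i\phi_0}$ and
\[
\cI[f]=\frac1{2\pi}\int_{\phi_0\le|t|\le\pi}f(\rho e^{it})\,dt,\qquad F(\lambda)=\cI\big[(\lambda-z)^{-1}\big].
\]
Direct integration gives $(\lambda F(\lambda))'=\pi^{-1}\operatorname{Im}(\lambda-z_0)^{-1}>0$. For $\lambda\ge-1/10$, $\lambda\neq\rho$, the average of $(\lambda-z)^{-1}$ over the full circle is $\one_{\{\lambda>\rho\}}/\lambda$. Estimate the omitted arc if $|\lambda-\rho|\ge\phi_0$, and use the monotonicity of $\lambda F(\lambda)$ otherwise. This yields
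\begin{equation}\label{eq:filter}
\Big|F(\lambda)-\frac{\one_{\{\lambda>\rho\}}}\lambda\Big|\le\frac{c\phi_0}{|\lambda-z_0|},\qquad |F(\lambda)|\le\frac c{1+\lambda},\qquad F'(\lambda)\ge-\frac c{(1+\lambda)^2}.
\end{equation}
The first bound remains true if the indicator is altered on $|\lambda-\rho|\le\phi_0$. Let
\[
\cP=D\Big(\sum_{j\le d}\hl_j^{-1}\hat v_j\hat v_j^\top\Big)D,\qquad w=\frac1n\sum_k\cK(k/h),\qquad q=\cI\Big[\frac m{1+wm}\Big].
\]
Then $\|Dx\|_{(d)}^2=x^\top\cP x$ and $\|\cP\|\le c$. Also $w=(k_1+O(1/h))/N$, so $wm\prec\sigma$.

Extend vectors $e\in\mathbb R^n$ by zero and let $V(e)=\sum_{i\in\mathbb Z}|e_{i+1}-e_i|$. We call $e$ a \emph{slow contrast} if $\sum_ie_i=0$ and $V(e)\le cn^{\delta-1/2}|e|$.

\begin{proposition}\label{prop:contrast}
Let $e_1,\dots,e_L$ be deterministic orthonormal slow contrasts, with $1\le L\le c\log n$. Then
\[
(Ze_l)^\top\cP Ze_l=q+\Xi_l+O_\prec(\omega).
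\]
Given a suitable $\sigma$-field, the $\Xi_l$ are independent and distributed as $\sum_{j\le d}\theta_j(\chi_j^2-1)$, where the $\chi_j$ are i.i.d.\ standard normal and $\max_j|\theta_j-1|\prec n^{-\gamma/2}$.

The same expansion, with the same $q$ and $\Xi_l$, holds if $Ze_l$ is perturbed by $O_\prec(n^{-\delta})$ and $\cP$ is computed from a self-adjoint finite rank operator $\tilde Q$ with $\|\tilde Q-Q\|\prec n^{-\delta}\phi_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the contrasts.} Put $\bar\xi_l=\sum_ie_{l,i}\xi_i$, $x_l=J^{1/2}\bar\xi_l$ and $X=(x_1,\dots,x_L)$. Let $Z^\circ$ be built from the innovations $\xi_i-\sum_le_{l,i}\bar\xi_l$, and mark all quantities computed from $Z^\circ$ by a circle. The $x_l$ are i.i.d.\ $\mathcal N(0,J)$ and independent of $Z^\circ$.

A shift by $k$ changes a vector $e$ by at most $|k|V(e)$ in $\ell^1$ and $|k|^{1/2}V(e)$ in $\ell^2$. Since $\sum_k\Psi_k=I$, it follows that $Z-Z^\circ=\sum_lx_le_l^\top+r$, where the columns $r_i$ of $r$ satisfy the first of the bounds
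\[
\sum_i\|r_i\|\prec n^{\delta}(d/n)^{1/2},\qquad \|Ze_l-x_l\|\prec n^\delta(d/n)^{1/2},\qquad |Ae_l-we_l|\le cn^\delta N^{-3/2}.
\]
Hence $ZAe_l=wx_l+O_\prec(n^\delta d^{1/2}N^{-3/2})$. Also, each column of $ZA$ has norm $O_\prec((dh)^{1/2}/n)$. Insert these bounds into
\[
Q-Q^\circ=ZA(Z-Z^\circ)^\top+(Z-Z^\circ)AZ^\top-(Z-Z^\circ)A(Z-Z^\circ)^\top .
\]
Each of the three products equals $wXX^\top$ up to $O_\prec(n^\delta dN^{-3/2})$ in trace norm. Therefore
\begin{equation}\label{eq:split}
Q=Q^\circ+wXX^\top+\mathscr R,\qquad \|\mathscr R\|_1\prec n^{-\delta}\phi_0 .
\end{equation}

\emph{Step 2: the resolvent.} Let $G'$ be the analogue of $G$ for $Q^\circ+wXX^\top$, and let $2/3\le|z|\le3/2$. Since $\|wXX^\top\|\prec\sigma^2$, both $G^\circ$ and $G'$ have norm at most $c/\phi$. Their difference has rank at most $L$. With \eqref{eq:split} we get $\|G-G^\circ\|_1\prec1/\phi\le\Lambda_0$. Hence $m^\circ-m\prec1/\phi$ and $\|G^\circ J^{1/2}\|_\cS^2\prec\Lambda_0/\phi$.

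A centered Gaussian quadratic form is $O_\prec$ of the Hilbert--Schmidt norm of its matrix. Thus, conditionally on $Z^\circ$,
\[
\Delta:=X^\top G^\circ X-m^\circ I_L\prec(\Lambda_0/\phi)^{1/2},\qquad \|G^\circ X\|^2\prec\Lambda_0/\phi .
\]
In particular $wX^\top G^\circ X\prec\sigma$. The identities
\[
G'X=G^\circ X(I_L+wX^\top G^\circ X)^{-1},\qquad G-G'=-G'\mathscr R(I+G'\mathscr R)^{-1}G'
\]
now give
\begin{equation}\label{eq:local}
x_l^\top Gx_l=\frac m{1+wm}+\Delta_{ll}+O_\prec\Big(\frac1\phi+\sigma\Big(\frac{\Lambda_0}\phi\Big)^{1/2}+\frac{\phi_0\Lambda_0}\phi\Big).
\end{equation}
The integral of the error over $\phi\in[\phi_0,\pi]$ is $O_\prec(\omega)$.

\emph{Step 3: the cutoff.} The left side of \eqref{eq:local} is the Stieltjes transform of the measure with mass $\langle Dx_l,\hat v_j\rangle^2$ at $\hl_j$, and it is $O_\prec(d/\sigma)$. By Lemma~\ref{lem:res}(b) and \eqref{eq:filter},
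\[
x_l^\top\cP x_l=\cI[x_l^\top Gx_l]+O_\prec(\phi_0d/\sigma)=q+\cI[\Delta_{ll}]+O_\prec(\omega).
\]
Interlacing and \eqref{eq:split} give $\hl^\circ_{d+L}-\phi_0\le\rho\le\hl^\circ_{d-L}+\phi_0$. So the first bound in \eqref{eq:filter} holds at $\hl_j^\circ$ with the indicator $\one_{\{j\le d\}}$, except for at most $2L+1$ indices. Lemma~\ref{lem:res}(b), applied to $m^\circ$, yields
\[
\|J^{1/2}(\cI[G^\circ]-\cP^\circ)J^{1/2}\|_1\le\sum_j\mu_j^\circ\big|F(\hl_j^\circ)-\one_{\{j\le d\}}/\hl_j^\circ\big|\prec\omega .
\]
The conditional bound for quadratic forms holds simultaneously for all radii, up to an additive $1/n$, and hence for the random radius $\rho$. Therefore $\cI[\Delta_{ll}]=\Xi_l+O_\prec(\omega)$ with
\[
\Xi_l=x_l^\top\cP^\circ x_l-\tr(\cP^\circ J).
\]
By \eqref{eq:order} for $Q^\circ$, the $d$ nonzero eigenvalues $\theta_j$ of $J^{1/2}\cP^\circ J^{1/2}$ are $1+O_\prec(n^{-\gamma/2})$. Changing $x_l$ by $O_\prec(n^{-\delta})$, in particular into $Ze_l$, changes $x_l^\top\cP x_l$ by $O_\prec(\omega)$.

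For the last assertion, note that the passage from $G'$ to $G$ in \eqref{eq:local} uses only the operator norm of $\mathscr R$. So \eqref{eq:local} holds with the resolvent of $\tilde Q$ on its left side. The $d$th eigenvalue of $D\tilde QD$ is within $\phi_0$ of $\rho$, and Step~3 applies unchanged.
\end{proof}

Next we compute the shift $q-d$.

\begin{proposition}\label{prop:shift}
We have $q-d=O_P(d\sigma+d\tau)+o_P(d^{1/2})$, and in particular $q/d\to1$ in probability. Suppose that \eqref{eq:bias} holds and that $M\prec\Lambda(\phi)$ for $0.9\le|z|\le1.1$, with a deterministic $\Lambda\le d/\sigma$. Then
\begin{equation}\label{eq:shift}
q-d=-\frac{k_1-k_2}N\,\cI[m^2]+O_\prec\Big(\frac{n^{-\gamma/2}}N\int_{\phi_0}^\pi\Lambda^2\,d\phi\Big)+o_P(d^{1/2}).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:filter} and Lemma~\ref{lem:spread}, $d=\cI[\tr(GQ)]+O_\prec(\omega)$. By \eqref{eq:EQ}, \eqref{eq:mu} and \eqref{eq:filter},
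\[
|\cI[\tr(G(EQ-J))]|\le\|\mathscr E\|\sum_j\mu_j|F(\hl_j)|\le c(d\tau+1).
\]
Thus
\[
d=\cI[m]+\cI[\tr(GW)]+O(d\tau)+O_\prec(\omega).
\]
On the other hand,
\[
\frac m{1+wm}=m-\frac{k_1}Nm^2+O_\prec(n^{-\gamma/2}\Lambda^2/N).
\]
Subtract and use Lemma~\ref{lem:ibp} with $B=I$. This gives \eqref{eq:shift}, with the additional term $O(d\tau)$ if \eqref{eq:bias} is not assumed.

For $\Lambda=\Lambda_0$ the second term on the right of \eqref{eq:shift} is $O_\prec(n^{-\gamma/2}d\sigma)$. Up to this error and $O_\prec(\omega)$, Lemma~\ref{lem:ibp} and \eqref{eq:filter} show that $-k_2\cI[m^2]/N$ equals $\tr(\cP W)$. Since $\cP$ has rank $d$, we have $|\tr(\cP W)|\le cd\|W\|=O_P(d\sigma)$. This proves the first assertion.
\end{proof}

\begin{proposition}\label{prop:cusum}
It holds that $(4\hT^2-q)/(2d)^{1/2}\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1)$.
\end{proposition}

\begin{proof}
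Consider the quadratic form $\Upsilon(e)=(Ze)^\top\cP Ze-q|e|^2$. By Proposition~\ref{prop:contrast}, $\Upsilon(e)\prec d^{1/2}|e|^2$ for slow contrasts. Let $t=k/n$ and $s_k=n^{-1/2}(\one_{\{i\le k\}}-t)_{i\le n}$. Then $|s_k|^2=t(1-t)$, $V(s_k)=2n^{-1/2}$ and
\[
\|S_k\|_{(d)}^2=qt(1-t)+\Upsilon(s_k).
\]
If $t(1-t)\ge n^{-2\delta}$, then $s_k$ is slow. Otherwise $\|S_k\|_{(d)}^2\le c\|Zs_k\|^2\prec n^{-2\delta}d$. So, with probability tending to one, the maximum is attained where $|t-1/2|\le d^{-1/5}$.

For such $k$ put $s=s_{\lfloor n/2\rfloor}$ and $u=s_k-s$. Then $|u|\le cd^{-1/10}\le cn^{-2\delta}$, so $s\pm n^\delta u$ are slow contrasts of bounded norm. The quadratic polynomial $x\mapsto\Upsilon(s+xu)$ is thus $O_\prec(d^{1/2})$ at $x=0$ and $x=\pm n^\delta$. It follows that $\Upsilon(s_k)-\Upsilon(s)\prec\omega$. Hence $4\hT^2=q+\Upsilon(s/|s|)+o_P(d^{1/2})$. Proposition~\ref{prop:contrast} and Lyapunov's theorem finish the proof.
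\end{proof}

By \eqref{eq:crit}, the test therefore rejects when an asymptotically standard normal variable exceeds
\begin{equation}\label{eq:reject}
z_{1-\alpha}-(q-d)/(2d)^{1/2}+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Since $d\sigma/d^{1/2}=d/N^{1/2}$, part (i) follows from Proposition~\ref{prop:shift} and \eqref{eq:reject}.

For (ii), pass to a subsequence on which $d\ge cN^{1/2}$. Then $\|\mathscr E\|=o(\sigma)$. Partial fractions give
\[
-\cI[m^2]=\sum_{i,j}\mu_i\mu_j\,\frac{F(\hl_i)-F(\hl_j)}{\hl_i-\hl_j},
\]
with a derivative in case of equal eigenvalues. By \eqref{eq:filter} each quotient is at least $-c(1+\hl_i)^{-1}(1+\hl_j)^{-1}$. By \eqref{eq:mu} the negative terms thus total $O(d^2)$.

By \eqref{eq:order} and Lemma~\ref{lem:conc}, with probability tending to one, $|\hl_j-1|\le c\sigma$ and $\mu_j\ge1/2$ for all $|j-d|\le c_0d$. By Lemma~\ref{lem:spread}, only $O_\prec(d^{1/2})$ of these eigenvalues lie within $n^\delta\phi_0$ of $\rho$. This leaves at least $cd^2$ pairs $i\le d<j$ with $F(\hl_i)-F(\hl_j)\ge1/2$ and $0<\hl_i-\hl_j\le c\sigma$. Hence $-\cI[m^2]\ge cd^2/\sigma$.

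Now \eqref{eq:shift} with $\Lambda=\Lambda_0$ gives $(q-d)/d^{1/2}\ge cd/N^{1/2}$ with probability tending to one. In view of \eqref{eq:reject}, $\liminf\alpha_n>\alpha$ along the subsequence, and $\alpha_n\to1$ if $d/N^{1/2}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We first improve Lemma~\ref{lem:spread}. For $j\asymp d$, \eqref{eq:order} and \eqref{eq:bias} give $\hl_j=(j/d)^{-a}+O_\prec(\sigma+d^{-1/2})$. At $\phi=\phi_1:=\sigma^{4/3}+d^{-1/2}$ we therefore have $M\prec d\sigma^{-1/3}$.

Let $\bar G$ and $\bar m$ be the analogues of $G$ and $m$ for $EQ$. By \eqref{eq:EQ} the eigenvalues of $E\hC$ are $\lambda_j(1+o(d^{-1/2}))$, so $\bar m\prec d$ at $\phi=\phi_1$. The resolvent identity gives $m-\bar m=-\tr(\bar GJGW)$, and $\|\bar GJ\|\le c/\phi_1$. Hence, by Lemma~\ref{lem:ibp},
\[
m-\bar m\prec\phi_1^{-1}\big(d^2\sigma^{-2/3}/N+1\big)\le2d\qquad\text{at }\phi=\phi_1 .
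\]
By Lemmas~\ref{lem:res}(b) and~\ref{lem:spread}, we may take $\Lambda(\phi)=\min\{d/\sigma,\,d(1+\phi_1/\phi)\}$ in \eqref{eq:shift}. For this choice and $\phi_0\le x\le\pi$,
\[
\frac1N\int_{\phi_0}^x\Lambda^2\,d\phi\le c\,\frac{d^2}N\Big(x+\frac{\phi_1}\sigma\Big)=c\,\frac{d^2}N(x+\sigma^{1/3})+c\sigma d^{1/2}.
\]
So the error in \eqref{eq:shift}, and the contribution of $\phi\le n^{-\delta}$ to its main term, are both $o_P(d^2/N+d^{1/2})$.

For $\phi\ge n^{-\delta}$, the resolvent identity and a Riemann sum give
\[
m=\sum_j\frac{\lambda_j}{\lambda_j-z}+O\Big(\frac{d\|Q-J\|}{\phi^2}\Big)=d\int_0^\infty\frac{dx}{1-zx^a}+O\Big(\frac{d\|Q-J\|+d^{1/2}}{\phi^2}\Big).
\]
The error is $o_P(d)$ uniformly, and the integral equals $(-z)^{-1/a}(\pi/a)/\sin(\pi/a)$. The average of $(-z)^{-2/a}$ over the unit circle is $\sin(2\pi/a)/(2\pi/a)$. Since $\rho\to1$, we obtain $\cI[m^2]$, restricted to $\phi\ge n^{-\delta}$, as $d^2((\pi/a)\cot(\pi/a)+o_P(1))$. Thus
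\[
q-d=-\vartheta d^2/N+o_P(d^2/N+d^{1/2}),
\]
and \eqref{eq:reject} gives the limit of $\alpha_n$. The last assertion follows along subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corrected}]
We have $(B_{2l}-B_{2l-1})/(2\ell)^{1/2}=DZe_l$ for orthonormal slow contrasts $e_l$. Since $q/d\to1$, Proposition~\ref{prop:contrast} gives
\[
d\hat\kappa^2=q+O_P((d/L)^{1/2})+o_P(d^{1/2})=q+o_P(d^{1/2}).
\]
In particular $\hat\kappa^2\to1$. Now apply Proposition~\ref{prop:cusum} to $4\hT^2/\hat\kappa^2-d=(4\hT^2-d\hat\kappa^2)/\hat\kappa^2$ and use \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
We follow the alignment argument of \citet{hkr} and \citet{torg}, in the original scale. Let $g_0=g-\int g$ and $\mathscr G=\int g_0\otimes g_0\ne0$. The deterministic part of $\hC/h$ tends to $k_1\mathscr G$. The cross terms are $O_P(n^{-1/2})$ and the noise part is $O_P(1/h)$. Hence $\hl_1/h\to k_1\|\mathscr G\|$, and $\hat v_1$ approaches the leading eigenspace of $\mathscr G$, which has finite dimension. On the unit sphere of this space, $\sup_t|\langle\int_0^tg_0,v\rangle|$ is bounded away from zero. As $n^{-1/2}S_{\lfloor nt\rfloor}\to\int_0^tg_0$ uniformly in probability, $\hT^2\ge cN$ with probability tending to one. Finally, $\hat\kappa^2c_{d,\alpha}^2=O(d)=o(N)$.
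\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nongauss}]
Mark the non-Gaussian quantities by a tilde. We construct a Gaussian process as in Assumption~\ref{ass:noise} such that, for slow contrasts $e$ of norm one,
\begin{equation}\label{eq:couple}
\|(\tilde Z-Z)e\|\prec n^\delta(d/h)^{1/2},\qquad \|\tilde Q-Q\|\prec(d/n)^{1/2}.
\end{equation}
Since $d\le n^{-\gamma}h$, the last part of Proposition~\ref{prop:contrast} then applies. The bound $\|\tilde Zs_k\|^2\prec d|s_k|^2$ follows from Rosenthal's inequality. So the proofs above carry over, with $q$ computed from the Gaussian process.

Cut $\mathbb Z$ into blocks $b$ of length $h$. By \citet{kmt} we can couple the $\tilde\xi_{ij}$ with standard normal $\xi_{ij}$, independently over blocks and over $j$, so that the maximal partial sum of $u_{ij}=\tilde\xi_{ij}-\xi_{ij}$ within a block is $O(\log n)$ in every $L^p$. All bounds below hold in every $L^p$ up to factors $n^\epsilon$. They are uniform under time shifts of the innovations, so they can be summed against $\|\Psi_k\|$.

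Write $u_j$, $\xi_j$, $\tilde\xi_j\in\mathbb R^n$ for the $j$th coordinate series, each shifted by an arbitrary fixed lag. Summation by parts and independence give, for deterministic $v\in\mathbb R^n$,
\[
u_j^\top v\prec[v]:=\Big(\sum_bV(v\one_b)^2\Big)^{1/2}\le cN^{1/2}V(v).
\]
Together with independence over $j$, this proves the first bound in \eqref{eq:couple}.

The columns of $\mathbf K$ have bounded variation and meet boundedly many blocks. The difference $A-\mathbf K/n$ is a sum of three matrices $N^{-1}vv'^\top$ with $V(v),V(v')\le cn^{-1/2}$. It follows that $[Av]\le c(nN)^{-1/2}|v|$ for all $v$, and $[v]\le c/n$ for the columns $v$ of $A$. Therefore
\begin{equation}\label{eq:Au}
|Au_j|\prec n^{-1/2},\qquad \|\operatorname{Cov}(Au_j)\|\prec(nN)^{-1}.
\end{equation}

We also have
\begin{equation}\label{eq:diag}
u_j^\top A\xi_j-E\,u_j^\top A\xi_j\prec n^{-1/2}.
\end{equation}
Indeed, $A-\mathbf K/n$ contributes $O_\prec(N^{-1}h^{-1/2})$. Since $\cK$ is Lipschitz, $\mathbf K\xi_j$ has entries $O_\prec(h^{1/2})$ and increments $O_\prec(h^{-1/2})$. So each block contributes $O_\prec(h^{1/2}/n)$ to $u_j^\top\mathbf K\xi_j/n$. There are $O(N)$ contributions, and they split into boundedly many families of independent variables. This gives \eqref{eq:diag}, and the same bound holds with $\tilde\xi_j$ in place of $\xi_j$.

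The operator $\tilde Q-Q$ is centered. Up to transposition it is a sum, with summable weights, of centered operators
\[
\sum_{j,j'}\big(u_j^\top A\xi_{j'}-E\,u_j^\top A\xi_{j'}\big)\,p_jp_{j'}'^\top
\]
and their analogues with $\tilde\xi$. Here the $p_j$, and likewise the $p_j'$, are the columns of an operator $J^{1/2}\Psi_k/\|\Psi_k\|$. This operator has norm at most one and squared Hilbert--Schmidt norm at most $cd$. For independent centered random vectors $a_j$ and $p\ge2$, the Rosenthal inequality for Schatten norms \citep{jx} implies
\begin{equation}\label{eq:ros}
\Big(E\Big\|\sum_jp_ja_j^\top\Big\|^p\Big)^{1/p}\le c_pd^{1/p}\Big(\Big\|\sum_j\|p_j\|^2\operatorname{Cov}a_j\Big\|^{1/2}+\sup_j(E\|a_j\|^p)^{1/p}\Big).
\end{equation}
By \eqref{eq:diag} and \eqref{eq:ros}, the terms with $j=j'$ contribute $O_\prec(n^{-1/2})$.

For $j\neq j'$, decoupling \citep[Theorem~3.1.1]{dg} lets us replace $(\xi_{j'})$ by an independent copy $(\xi'_{j'})$ at the cost of a constant. We may then restore the diagonal, which is again $O_\prec(n^{-1/2})$ by \eqref{eq:Au} and \eqref{eq:ros}. The same two bounds show that $U=\sum_jp_j(Au_j)^\top$ satisfies $\|U\|\prec n^{-1/2}$, while $\|U\|_\cS\prec(d/n)^{1/2}$ by independence. A last application of \eqref{eq:ros}, conditionally on $U$, gives
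\[
\Big\|\sum_{j'}(U\xi'_{j'})\,p_{j'}'^\top\Big\|\prec d^{1/2}\|U\|+\|U\|_\cS\prec(d/n)^{1/2}.
\]
This proves the second bound in \eqref{eq:couple}.
\end{proof}

\end{document}
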